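\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{pro}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{nota}[teo]{Notation}

\def\R{\mathbb{R}}
\def\cC{\mathcal{C}}\def\cD{\mathcal{D}}\def\cE{\mathcal{E}}\def\cK{\mathcal{K}}
\def\cS{\mathcal{S}}\def\cT{\mathcal{T}}\def\cV{\mathcal{V}}\def\cW{\mathcal{W}}
\def\cX{\mathcal{X}}\def\cY{\mathcal{Y}}\def\cZ{\mathcal{Z}}
\def\eps{\varepsilon}\def\la{\lambda}
\def\pausa{\medskip\noindent}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Oversampling in optimal subspace expansions:\\ sharp rates for Gaussian starts and regular spectra}
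\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A\in\R^{n\times n}$ be symmetric and let $\cX$ be spanned by eigenvectors for its $d$ largest eigenvalues. We study the stepwise optimal expansions towards $\cX$ of an $r$-dimensional Gaussian subspace. For all $A$ and $d$ we prove an upper bound in which oversampling adds to the spectral gap an amount $\delta$, governed by a harmonic sum of eigenvalue gaps. Our main result is a matching lower bound for $d=1$, when the eigenvalues sample a regular profile with $\la_1-\la_{j+1}\asymp (j/n)^a$, $0<a<2$. If $r$ lies between $n^{\max\{1-a,0\}+\nu}$ and $n^{1-\nu}$, the two bounds identify the exponential rate, including its constant, up to polynomial prefactors and during the first $n^\kappa\delta^{-1/2}$ steps, for some $\kappa>0$. The gain $\delta$ has order $r/n$, $r/(n\log(n/r))$ or $(r/n)^a$ according as $a<1$, $a=1$ or $a>1$. Hence, for $a\le 1$, the known oversampling bound for block Krylov subspaces fails for optimal expansions. For $a<1$ and every $r\le n^{1-a}$, reaching accuracy $n^{-11}$ takes $n^{a/2+o(1)}$ steps, as it does without oversampling.
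\end{abstract}

\noindent MSC subject classification: 65F15, 15A18, 60B20.

\section{Introduction}

Many eigensolvers enlarge a search subspace $\cV$ by applying the matrix $A$ to a few of its vectors. It is natural to ask which vectors bring the enlarged subspace closest to a target invariant subspace $\cX$. Ye \cite{Ye} and Jia \cite{Jia} solved this problem when $\dim\cX=1$, and Arrieta Zuccalli, Massey and Stojanoff \cite{AMS} solved it for every $d=\dim \cX\le r=\dim\cV$. Iterating the solution gives the sequence \cite[Algorithm 3.1]{AMS}
\begin{equation}\label{eq alg}
\cV_0=\cV\,,\qquad \cS_t=\cV_{t-1}+A(\cV_{t-1})\,,\qquad \cV_t=\cV_{t-1}+P_{\cS_t}(\cX)\,.
\end{equation}
It depends on the unknown $\cX$, and serves as a benchmark for computable methods.

\pausa
For the largest eigenvalues $\la_1\ge\dots\ge\la_d$ of a Hermitian matrix, the sequence \eqref{eq alg} is compared in \cite{AMS} with the block Krylov subspaces $\cK_t=\cV+A(\cV)+\dots+A^t(\cV)$. The rate obtained there for $\cK_t$ improves with the oversampling $r-d$, since it involves the square root of the enlarged gap $\la_d-\la_{r+1}$ \cite[Theorem 3.9]{AMS}. The rate obtained for $\cV_t$ involves the gap $\la_d-\la_{d+1}$ and does not depend on $r$ \cite[Theorem 3.8]{AMS}. In the experiments of \cite[Section 5]{AMS}, where $\cV$ is the range of a real Gaussian matrix, oversampling has only a modest effect on $\cV_t$. This leaves open how far the bound for $\cV_t$ can be improved by taking $r$ into account.

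\pausa
In this work we answer that question for Gaussian subspaces, $d=1$ and a class of regular spectra. We first show, for every real symmetric $A$ and every $d$, that $\cV_t$ converges at least at the Chebyshev rate associated with a gap $\la_d-\la_{d+1}+\delta$, for any $\delta$ satisfying an explicit inequality. We then prove that this gain is asymptotically exact when $d=1$ and the eigenvalues sample a profile that behaves as $u^a$ at the relevant end of the spectrum, with $0<a<2$. In the ranges of $r$ and $t$ specified in Section \ref{sec sharp}, the outcome is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
 & $0<a<1$ & $a=1$ & $1<a<2$\\ \hline
gain in the block Krylov bound & $(r/n)^a$ & $r/n$ & $(r/n)^a$\\
exact order of the gain for $\cV_t$ & $r/n$ & $r/(n\log(n/r))$ & $(r/n)^a$
\end{tabular}
\end{center}
We also find the constants in the second row. For example, take the semicircle profile and $r=n^{1/3}$. To reach accuracy $n^{-11}$, the optimal expansions need $n^{1/3+o(1)}$ steps, as they do for $r=1$, while the block Krylov subspaces need at most $n^{2/9+o(1)}$. To our knowledge, no lower bound for \eqref{eq alg} with an oversampled random start has appeared before.

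\pausa
The explanation is that, for $d=1$, all the errors after the first step lie in a single-vector Krylov subspace of one fixed compression of $A$. The additional vectors act through this compression, which moves the edge of the unwanted spectrum by $\delta$. A lower bound needs more than the position of that edge, because Krylov methods exploit holes in the spectrum and small spectral weights. Most of our work goes into excluding both.

\pausa
Several of our tools come from elsewhere. The passage from augmentation to a projected operator is familiar from deflated conjugate gradients \cite{GGLN,Nic}. The upper bound uses Gordon's escape theorem \cite{Gor}. To exclude holes we adapt the rank-one resolvent method of Marchenko and Pastur \cite{MP}, guided by the description of spectral supports of Silverstein and Choi \cite{SC}. Here the compression is determined by two dependent blocks, and it has to be controlled on intervals that shrink with $n$. We also use an idea of Lorentz on incomplete polynomials \cite{Lor}. For a different iteration, sketch-and-project, the dependence of the rate on the sketch size and on the spectral decay was studied by Derezi\'nski and Rebrova \cite{DR}.

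\pausa
Section \ref{sec prelim} collects the standard facts that we use, and Section \ref{sec main} states the results. In Section \ref{sec proofs} we derive them from five technical statements, which are proved in Section \ref{sec app}. Section \ref{sec exa} works out three spectral models.

\section{Preliminaries}\label{sec prelim}

{\bf Notation and terminology}. Subspaces are real. We write $R(Y)$ for the range of a matrix $Y$, $Y^\dagger$ for its pseudo-inverse and $P_\cT$ for the orthogonal projection onto $\cT$. The compression of a symmetric matrix $H$ to $\cT$ is $P_\cT H|_\cT$. The Euclidean and operator norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. Gaussian vectors and matrices have independent real standard normal entries.

\pausa
{\bf Principal angles}. Let $x_1,\dots,x_d$ be an orthonormal basis of $\cX$ and assume that $\cX\cap\cT^\perp=\{0\}$. Then $\cT$ is the orthogonal sum of $P_\cT(\cX)$ and $\cT\cap\cX^\perp$, and $P_\cX$ maps $P_\cT(\cX)$ bijectively onto $\cX$. So there is a unique $e^i(\cT)\in\cX^\perp$ with $x_i+e^i(\cT)\in P_\cT(\cX)$. This \emph{error} is orthogonal to $\cT\cap\cX^\perp$, and it is the shortest $e\in\cX^\perp$ with $x_i+e\in\cT$. If $\Theta(\cX,\cT)$ is the diagonal matrix of principal angles, then $\|\tan\Theta(\cX,\cT)\|_F^2=\sum_i\|e^i(\cT)\|^2$; see \cite{ZK}.

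\pausa
{\bf Polynomials}. For $y\ge0$ let
$$\varrho(y)=\operatorname{arccosh}(1+2y)=2\operatorname{arcsinh}\sqrt y\,.$$
This function is increasing and concave, $\varrho(y)\le2\sqrt y$, and $\varrho(y)\sim2\sqrt y$ as $y\to0$. The Chebyshev polynomials satisfy $T_k(1+2y)\ge \frac12e^{k\varrho(y)}$. If $\deg P\le k$ and $|P|\le1$ on $[0,1]$, then the Bernstein--Walsh inequality gives
\begin{equation}\label{eq BW}
|P(\zeta)|\le \exp\big(k\operatorname{arccosh}(|\zeta|+|1-\zeta|)\big)\le \exp\big(k\,\varrho(\min\{|\zeta|,|1-\zeta|\})\big)\,,\qquad\zeta\in\mathbb C\,.
\end{equation}

\pausa
{\bf Gaussian matrices}. Below, $g,g_1,g_2,\dots$ are independent Gaussian vectors and $C$ is an absolute constant.
\begin{enumerate}
\item[(G1)] Let $\cC\subset\R^N$ be a cone, not necessarily convex, and let $W\in\R^{N\times k}$ be Gaussian. With probability at least $1-e^{-u^2/2}$ we have $\inf_v\|W^Tv\|\ge\sqrt{k-1}-\mathbb E\sup_v g^Tv-u$, where $v$ runs over the unit vectors of $\cC$ \cite{Gor}, \cite[Proposition 3.3]{Tro}.
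\item[(G2)] Let $g_j\in\R^r$, $r\le m\le N$, and fix $\alpha_j\in[-1,1]$. Then $\|\sum_{j=1}^N\alpha_j(g_jg_j^T-I)\|\le C\sqrt{Nm}$ with probability at least $1-2e^{-m}$. This is Bernstein's inequality on a net, as in \cite[Section 4.6]{Ver}.
\item[(G3)] For $k\ge r$, the singular values of a Gaussian $k\times r$ matrix are within $\sqrt r+u$ of $\sqrt k$ with probability at least $1-2e^{-u^2/2}$ \cite[Section 7.3]{Ver}.
\item[(G4)] For $Z\in\mathbb C^{r\times r}$ and $u\ge1$, we have $|g^TZg-\operatorname{tr}Z|\le Cu\sqrt r\,\|Z\|$ with probability at least $1-4e^{-u}$, by the Hanson--Wright inequality \cite[Section 6.2]{Ver}.
\end{enumerate}

\section{Main results}\label{sec main}

We begin with a general upper bound. We then show that it is sharp for regular spectra, and compare the resulting numbers of steps with those of the block Krylov subspaces.

\subsection{An upper bound that accounts for oversampling}

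The sequence \eqref{eq alg} does not change if we shift or rescale $A$, and the Gaussian distribution is orthogonally invariant. Hence the following normalization covers all real symmetric matrices.

\begin{nota}\label{nota1} We fix the following objects.
\begin{enumerate}
\item $n=d+N$ and $A=\diag(\la_1,\dots,\la_d)\oplus(-B)$, where $\la_1\ge\dots\ge\la_d\ge0$, $B=\diag(b_1,\dots,b_N)$ and $0\le b_1\le\dots\le b_N\le1$.
\item The span $\cX$ of the first $d$ coordinate vectors $x_1,\dots,x_d$. We identify $\cX^\perp$ with $\R^N$.
\item A Gaussian matrix $V=\left[\begin{smallmatrix}V_1\\ G\end{smallmatrix}\right]\in\R^{n\times r}$ with $d\le r\le n$, where $G\in\R^{N\times r}$ has rows $g_j^T$.
\item $\cV=R(V)$ and the subspaces $\cS_t$, $\cV_t$ of Eq. \eqref{eq alg}. Almost surely, $\cX\cap\cV^\perp=\{0\}$.
\end{enumerate}
\end{nota}

\begin{teo}\label{teo upper}
With Notation \ref{nota1} and $r\ge d+2$, let $\delta,s,u>0$ and $0\le\vartheta<1/\delta$ satisfy
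\begin{equation}\label{eq cond}
\frac1{1-\vartheta\delta}\,\Big((\delta+s)\sum_{j=1}^N\frac{(1-\vartheta b_j)^2}{b_j+s}\Big)^{1/2}+u<\sqrt{r-d-1}\,.
\end{equation}
Then, with probability at least $1-e^{-u^2/2}$,
\begin{equation}\label{eq upper}
\|\tan\Theta(\cX,\cV_t)\|_F\le 2\,e^{-(t-1)\,\varrho(\la_d+\delta)}\,\|\tan\Theta(\cX,\cV)\|_F\qquad\text{for all } t\ge1\,.
\end{equation}
\end{teo}
\begin{proof} See Section \ref{sec proofs}. \end{proof}

If we shift $A$ so that $b_1=0$, then $\la_d$ is the spectral gap and $\delta$ is the gain due to oversampling. Taking $\vartheta=0$, we may use any positive $\delta<\frac14(r-d-1)/\sum_j(b_j+s)^{-1}-s$, with failure probability at most $e^{-(r-d-1)/8}$.

\subsection{A matching lower bound for regular spectra}\label{sec sharp}

\begin{nota}\label{nota2} We specialize Notation \ref{nota1} to $d=1$, and write $x=x_1$ and $\theta_t=\Theta(\cX,\cV_t)$.
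\begin{enumerate}
\item The \emph{profile} $h$ is a fixed continuous function on $[0,1]$ with $h(0)=0$ and $h(1)=1$. It is $C^1$ on $(0,1)$, with $h'>0$ and $\liminf_{u\to1}h'(u)>0$. Moreover $h'(u)\sim c_0\,a\,u^{a-1}$ as $u\to0$, where $c_0>0$ and $0<a<2$.
\item $b_j=h(j/N)$ and $\la_1=\gamma\in[0,1]$. The forced gap $\gamma$ may depend on $N$.
\item $\nu>0$ is fixed, and $m$ is an integer with $N^{\max\{1-a,0\}+\nu}\le m\le N^{1-\nu}$.
\item The number $\delta$ is defined by
\begin{equation}\label{eq delta}
\delta=\begin{cases}
\displaystyle\frac mN\,\Big(\int_0^1\frac{du}{h(u)}-\frac1{\int_0^1h(u)\,du}\Big)^{-1}&\text{if } 0<a<1\,,\\[3mm]
\displaystyle\frac{c_0\,m}{N\log(N/m)}&\text{if } a=1\,,\\[3mm]
\displaystyle c_0\,(a-1)^{a-1}\Big(\frac{\sin(\pi/a)}{\pi}\,\frac mN\Big)^a&\text{if } 1<a<2\,.
\end{cases}
\end{equation}
The first expression is positive by the Cauchy--Schwarz inequality.
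\end{enumerate}
Asymptotic statements refer to $N\to\infty$, and \emph{w.h.p.} means with probability tending to one. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $h$, $\nu$ and, when it is present, $\eps$.
\end{nota}

\begin{teo}\label{teo sharp}
With Notation \ref{nota2}, there is $\kappa=\kappa(a,\nu)>0$ such that the following holds for every fixed $\eps\in(0,1)$.
\begin{enumerate}
\item If $1\le r\le m$, then w.h.p.
$$\tan\theta_t\ \ge\ N^{-10}\,e^{-(1+\eps)\,t\,\varrho(\gamma+\delta)}\qquad\text{for all } 1\le t\le N^\kappa\delta^{-1/2}\,.$$
\item If $r=m$, then w.h.p.
$$\tan\theta_t\ \le\ N^{2}\,e^{-(1-\eps)\,t\,\varrho(\gamma+\delta)}\qquad\text{for all } t\ge1\,.$$
\end{enumerate}
\end{teo}
\begin{proof} See Section \ref{sec proofs}. \end{proof}

Item 1 needs some restriction on $t$, because $\cV_t$ contains $x$ after finitely many steps. We have not optimized $\kappa$ or the powers of $N$.

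\subsection{Comparison with block Krylov subspaces}

Let $t_\cV(L)$ be the first $t$ with $\tan\theta_t\le e^{-L}$, and define $t_\cK(L)$ in the same way for $\cK_t$.

\begin{cor}\label{cor steps}
With Notation \ref{nota2}, let $\gamma=0$ and $11\log N\le L\le N^{o(1)}$. Each of the following holds w.h.p.
\begin{enumerate}
\item If $r=m$, then $t_\cV(L)\asymp L/\sqrt\delta$. If moreover $L/\log N\to\infty$, then $t_\cV(L)\sim L/(2\sqrt\delta)$.
\item If $a<1$ and $1\le r\le N^{1-a}$, then $t_\cV(L)=N^{a/2+o(1)}$.
\item If $1\le r\le N$, then $t_\cK(L)\lesssim L\,(N/r)^{a/2}$.
\end{enumerate}
\end{cor}
\begin{proof} See Section \ref{sec proofs}. \end{proof}

Item 3 is the usual oversampling estimate \cite{AMS,Gu}, included for comparison. Let $a\le1$, $\gamma=0$ and $r=m$, so that $\delta=o(\la_1-\la_{r+1})$. By item 1, a bound of the form
$$\tan\theta_t\le n^C\exp\big(-c\,t\sqrt{\la_1-\la_{r+1}}\,\big)\,,\qquad t\ge1\,,$$
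fails w.h.p., whatever the constants $C,c>0$. Thus \cite[Theorem 3.9]{AMS} cannot be extended to the optimal expansions, even for typical initial subspaces.

\begin{rem}
The loss comes from optimizing one step at a time, and not from the smaller dimension of $\cV_t$. Fix $t$ and write $P_{\cK_t}x=\sum_{j=0}^tA^jv_j$ with $v_j\in\cV$. Following Horner's rule, set $w_0=v_t$ and $w_j=Aw_{j-1}+v_{t-j}$. Expanding $\cV$ successively by $Aw_0,\dots,Aw_{t-1}$ is a valid sequence of $t$ one-vector expansions, and the last subspace contains $w_t=P_{\cK_t}x$. So $t_\cK(L)$ is also the number of steps of the best sequence of one-vector expansions.
\end{rem}

\section{Proofs of the main results}\label{sec proofs}

{\bf The upper bounds}. The deterministic part of the argument is the following.

\begin{pro}\label{pro defl}
With Notation \ref{nota1}, assume that $\cX\cap\cV^\perp=\{0\}$ and let $\cW=\cV\cap\cX^\perp$. Suppose that $\delta>0$ and that $y^TBy\ge\delta\|y\|^2$ for every $y\in\R^N$ orthogonal to $\cW+B(\cW)$. Then Eq. \eqref{eq upper} holds.
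\end{pro}
\begin{proof} See Section \ref{app errors}. \end{proof}

\begin{proof}[Proof of Theorem \ref{teo upper}]
We have $\cW=G(\ker V_1)$, and $G$ is independent of $V_1$. Hence $\cW=R(W)$ for a Gaussian $W\in\R^{N\times(r-d)}$. Consider the cone
$$\cC=\{(1-\vartheta B)y:\ y^TBy\le\delta\|y\|^2\}\,.$$
For such $y$ and $v=(1-\vartheta B)y$ we have $y^Tv\ge(1-\vartheta\delta)\|y\|^2$, so $\|y\|\le\|v\|/(1-\vartheta\delta)$. Therefore
$$g^Tv\le\|(B+s)^{-1/2}(1-\vartheta B)g\|\ \frac{\sqrt{\delta+s}}{1-\vartheta\delta}\,\|v\|\,.$$
By (G1), Jensen's inequality and Eq. \eqref{eq cond}, $\cC\cap\ker W^T=\{0\}$ with probability at least $1-e^{-u^2/2}$. If $y\perp\cW+B(\cW)$, then $(1-\vartheta B)y\in\ker W^T$. On the above event, such a $y$ can satisfy $y^TBy\le\delta\|y\|^2$ only if $y=0$. Now apply Proposition \ref{pro defl}.
\end{proof}

For the rest of this section we use Notation \ref{nota2}. Eq. \eqref{eq delta} shows that, for large $N$,
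\begin{equation}\label{eq scales}
N^{-a+\nu/2}\le\delta\lesssim m/N\le N^{-\nu}\,.
\end{equation}
We call a sequence $s=s(N)>0$ \emph{admissible} if $s\to0$ and $sN^a\to\infty$, and we set
$$\tau(s)=\min_{\vartheta\in\R}\ \sum_{j=1}^N\frac{(1-\vartheta b_j)^2}{b_j+s}\,.$$

\begin{lem}\label{lem sums}
\begin{enumerate}
\item If $s$ is admissible, then $\sum_j(b_j+s)^{-1}\lesssim\tau(s)$, and the minimizer $\vartheta$ is positive and bounded.
\item If $s$ is admissible and $(E+s)\,\tau(s)\le(1+o(1))\,m$, then $E\le(1+o(1))\,\delta$.
\item There is an admissible $s\lesssim\delta$ such that $(\delta+s)\,\tau(s)\sim m$.
\end{enumerate}
\end{lem}
\begin{proof} See Section \ref{app sums}. \end{proof}

\begin{proof}[Proof of item 2 in Theorem \ref{teo sharp}]
Take $s$ as in item 3 of Lemma \ref{lem sums}, the corresponding minimizer $\vartheta$, and $u=m^{1/4}$. Since $s\lesssim\delta$, we have $((1-\eps)\delta+s)\tau(s)\le(1-c)m$ for some $c>0$ and large $N$. Also $\vartheta\delta\to0$. So Eq. \eqref{eq cond} holds with $(1-\eps)\delta$ in place of $\delta$. By concavity, $\varrho(\gamma+(1-\eps)\delta)\ge(1-\eps)\varrho(\gamma+\delta)$. Finally, the first column of $V$ shows that $\tan\theta_0\le N$ w.h.p. The claim follows from Theorem \ref{teo upper}.
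\end{proof}

\pausa
{\bf The lower bound}. Let
$$\cY=R(G)+R(BG)\subset\R^N\qquad\text{and}\qquad J=\text{the compression of $B$ to }\cY^\perp\subset\R^N\,.$$
The first statement turns a small angle into a polynomial that is small on the whole spectrum of $J$. The second shows that this spectrum has no significant holes above $\delta$. The third limits the growth of such a polynomial.

\begin{pro}\label{pro poly}
Let $1\le r\le m$. W.h.p., for every $t\ge1$ there is a real polynomial $q$ of degree at most $t$ such that
$$\max_{\la\in\spec J}|q(\la)|\lesssim N^7\tan\theta_t\qquad\text{and}\qquad|q(-\gamma)|+\tan\theta_t\gtrsim N^{-2}\,.$$
\end{pro}
\begin{proof} See Section \ref{app errors}. \end{proof}

\begin{pro}\label{pro holes}
There is $\kappa_0=\kappa_0(a,\nu)>0$ with the following property. Set $K=N^{\kappa_0}$ and $w(E)=\sqrt{E\delta}/K$. If $\eps\in(0,1)$ is fixed and $1\le r\le m$, then w.h.p. every $E\in[(1+\eps)\delta,\,1-\eps]$ is within $2w(E)$ of an eigenvalue of $J$.
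\end{pro}
\begin{proof} See Section \ref{app holes}. \end{proof}

\begin{lem}\label{lem sample}
Let $0<\eps<1$, $0<\alpha\le\frac12$, $t\ge1$ and $k=\lceil\eps t\rceil$. Let $\Sigma\subset\R$ be finite. Suppose that for every $y\in[\alpha,1-\eps^2/72]$ there is $\la\in\Sigma\cap[y,1]$ with
\begin{equation}\label{eq dense}
\int_y^\la\frac{du}{\sqrt{(u-\alpha)(1-u)}}\le\frac1{2(t+k)}\,.
\end{equation}
Then, for $\gamma\ge0$, every real polynomial $q$ of degree at most $t$ satisfies
$$|q(-\gamma)|\le2\exp\Big((t+k)\,\varrho\Big(\frac{\gamma+\alpha}{1-\alpha}\Big)\Big)\,\max_\Sigma|q|\,.$$
\end{lem}
\begin{proof} See Section \ref{app sample}. \end{proof}

\begin{proof}[Proof of item 1 in Theorem \ref{teo sharp}]
Let $\kappa=\kappa_0/3$, $\alpha=(1+\eps)\delta$ and $\Sigma=\spec J$. We work on the events of Proposition \ref{pro poly} and of Proposition \ref{pro holes}, the latter with $\eps^2/100$ in place of $\eps$.

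Let $y\in[\alpha,1-\eps^2/72]$ and $E=y+3w(y)$. Since $w(y)\le y/K$, we have $w(E)\sim w(y)$, so there is $\la\in\Sigma\cap[y,y+6w(y)]$. The integral in Eq. \eqref{eq dense} is $O(\sqrt{w(y)})$ if $y\le2\alpha$, and $O(w(y)/\sqrt y)$ otherwise. In both cases it is $O(\sqrt{\delta/K})$. Hence, for large $N$, Eq. \eqref{eq dense} holds for all $t\le K^{1/3}\delta^{-1/2}$.

We have $t+k\le(1+\eps)t+1$ and, by concavity, $\varrho(\frac{\gamma+\alpha}{1-\alpha})\le(1+2\eps)\varrho(\gamma+\delta)$ for large $N$. Applying Lemma \ref{lem sample} to the polynomial of Proposition \ref{pro poly}, we get
$$N^{-2}\lesssim N^7\,e^{(1+5\eps)\,t\,\varrho(\gamma+\delta)}\,\tan\theta_t\,.$$
It remains to replace $\eps$ by $\eps/5$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor steps}]
The angles $\theta_t$ are non-increasing and $\varrho(\delta)\sim2\sqrt\delta$. Since $L\le N^{o(1)}$, Theorem \ref{teo sharp} gives, w.h.p.,
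$$\frac{L-10\log N}{(1+\eps)\varrho(\delta)}\le t_\cV(L)\le\frac{L+2\log N}{(1-\eps)\varrho(\delta)}+1\,,$$
where the first inequality needs $r\le m$ and the second needs $r=m$. This proves item 1.

For item 2, use the first inequality with $m=\lceil N^{1-a+\nu}\rceil$ and $\nu$ arbitrarily small. The reverse estimate follows from Proposition \ref{pro defl}, whose hypothesis always holds with $b_1\asymp N^{-a}$ in place of $\delta$.

For item 3 we eliminate eigenvectors as in \cite{Gu}. Choose $c\in\R^r$ so that the first $r$ entries of $Vc$ are $1,0,\dots,0$. Then $1/\|c\|$ is the distance from the first row of $V$ to the span of the next $r-1$ rows, which is the modulus of a standard normal variable. So w.h.p. $Vc=x+y$, where $\|y\|\le N^2$ and $y\in\R^N$ is supported on the indices $j\ge r$. The Chebyshev polynomial of $[b_r,b_r+1]$ gives $\tan\Theta(\cX,\cK_t)\le2N^2e^{-t\varrho(b_r)}$, and $b_r\asymp(r/N)^a$.
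\end{proof}

\section{Examples}\label{sec exa}

We evaluate the asymptotic formulas for three profiles, with $\gamma=0$ and $L$ as in Corollary \ref{cor steps}.

\pausa
1. {\bf Linear decay}. The first test spectrum in \cite[Section 5]{AMS} corresponds to $h(u)=u$, although the experiments there have $d=5$. For $d=1$ and $N^\nu\le r\le N^{1-\nu}$, oversampling is worth $r/\log(N/r)$ eigenvalue spacings to $\cV_t$, against $r$ spacings in the bound for $\cK_t$. If $L/\log N\to\infty$, then
$$t_\cV(L)\sim\frac L2\sqrt{\frac{N\log(N/r)}r}\,,\qquad\text{while}\qquad t_\cK(L)\lesssim L\sqrt{\frac Nr}\,.$$

\pausa
2. {\bf Semicircle profile}. Let $h$ be the quantile function of the density $\frac8\pi\sqrt{y(1-y)}$ on $[0,1]$. Then $a=2/3$, $\int1/h=4$ and $\int h=1/2$, so $\delta=m/(2N)$. For $r=\lfloor N^\beta\rfloor$ with $0\le\beta<1$,
$$t_\cV(L)=N^{\min\{1/3,\,(1-\beta)/2\}+o(1)}\,,\qquad\text{while}\qquad t_\cK(L)\le N^{(1-\beta)/3+o(1)}\,.$$
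The two differ by a power of $N$ for every $0<\beta<1$.

\pausa
3. {\bf A crowded edge}. For $h(u)=u^{3/2}$ and $r=m$, the ratio $\delta/(\la_1-\la_{r+1})$ tends to $2^{-1/2}(\sqrt3/(2\pi))^{3/2}\approx0.10$. Here the optimal expansions keep a fixed fraction of the gap that appears in the block Krylov bound.

\pausa
Our lower bound does not cover $d>1$ or $a\ge2$. In particular it does not cover the ellipsoidal model of \cite{AMS}, for which $a=2$. Theorem \ref{teo upper} does apply in those cases.

\section{Appendix: technical results}\label{sec app}

We first record some consequences of Notation \ref{nota2}. We have $h(u)\asymp u^a$ and $h'(u)\gtrsim u^{a-1}$ on $(0,1)$, and $h'(u)\asymp u^{a-1}$ as long as $u$ stays away from $1$. In particular,
\begin{equation}\label{eq spacing}
b_1\gtrsim N^{-2}\qquad\text{and}\qquad b_{j+1}-b_j\gtrsim N^{-2}\,.
\end{equation}
Let $r\le m$. By (G2), with probability $1-O(Ne^{-m})$,
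\begin{equation}\label{eq moments}
\frac1N\sum_kb_k^l\,g_kg_k^T=\Big(\int_0^1h^l\Big)I+o(1)\,,\qquad l=0,1,2\,,
\end{equation}
both for the full sum and for all the sums that omit one index. The moment matrix $(\int h^{k+l})_{k,l=0,1}$ is positive definite. Hence, on that event and for the same sums,
\begin{equation}\label{eq gram}
\sum_k(g_k^Tc'+b_k\,g_k^Tc'')^2\asymp N(\|c'\|^2+\|c''\|^2)\qquad\text{for all } c',c''\in\R^r\,.
\end{equation}

\subsection{The errors of the optimal expansions}\label{app errors}

\begin{proof}[Proof of Proposition \ref{pro defl}]
Fix $i\le d$ and let $e_t=e^i(\cV_t)$. For $t\ge1$ we also have $e_t=e^i(\cS_t)$, since $P_{\cS_t}(\cX)\subset\cV_t\subset\cS_t$. Let $k\ge1$. The subspace $\cS_k\cap\cX^\perp$ contains $\cW+B(\cW)$. For $1\le j<k$ it also contains $e_j-e_k$ and $(\la_i-A)(x_i+e_j)=(\la_i+B)e_j$. Therefore
\begin{equation}\label{eq orth}
e_k\perp\cW+B(\cW)\,,\qquad e_k^Te_j=\|e_k\|^2\,,\qquad e_k^T(\la_i+B)e_j=0\,.
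\end{equation}

Assume that $e_t\ne0$, so that $e_1,\dots,e_t$ are all nonzero. Let $H$ be the compression of $\la_i+B$ to $\cE=\spn\{e_1,\dots,e_t\}$. By Eq. \eqref{eq orth}, its spectrum lies in $[\la_i+\delta,\la_i+1]$, and the $e_j$ form an $H$-orthogonal basis of $\cE$. For $j<t$ let $\cD_j=\cE\ominus\spn\{e_{j+1},\dots,e_t\}$. This subspace has dimension $j$ and contains the independent vectors $He_1,\dots,He_j$, so they span it. It also contains $e_1-e_{j+1}$. By induction and a dimension count, $\cD_j=\spn\{He_1,\dots,H^je_1\}$.

Since $e_t\in e_1+\cD_{t-1}$ and $e_t\perp\cD_{t-1}$, we get
$$\|e_t\|=\min\{\|\varphi(H)e_1\|:\ \deg\varphi\le t-1,\ \varphi(0)=1\}\le\frac{\|e_0\|}{T_{t-1}(1+2(\la_i+\delta))}\,.$$
Here we used $\|e_1\|\le\|e_0\|$ and the Chebyshev polynomial of $[\la_i+\delta,\la_i+\delta+1]$. Now use $\la_i\ge\la_d$, square, and sum over $i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro poly}]
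We work on the event of Eqs. \eqref{eq moments} and \eqref{eq gram}, and keep the errors $e_t$, so that $\|e_t\|=\tan\theta_t$. Write $V_1=v^T$, and let
$$H=B+\gamma\,,\qquad Y=[\,G\ \ HG\,]\,,\qquad \xi=(v,0)\in\R^{2r}\,.$$
Then $R(Y)=\cY$, all the singular values of $Y$ have order $\sqrt N$, and $\cS_1=\{(\xi^Tc)\,x+Yc:c\in\R^{2r}\}$. The vector $\tilde e=Y(Y^TY)^{-1}\xi$ satisfies $\tilde e^{\,T}Yc=\xi^Tc$. It follows that $e_1=\tilde e/\|\tilde e\|^2$ and that $\cZ:=\cS_1\cap\cX^\perp=\cY\ominus\R e_1$. W.h.p. $\|v\|\le2\sqrt m$, and then $\|\tilde e\|\le1\le\|e_1\|$.

\pausa
\emph{The polynomial.} We have $\cV_{t-1}=\cV+\spn\{x+e_j:1\le j<t\}$, $x+e_j\in\cS_j$ and $(\gamma-A)(x+e_j)=He_j$. By induction, $\cS_t=\cS_1+\spn\{He_j:1\le j<t\}$. Hence $e_t-e_1\in\cZ+\spn\{He_j:1\le j<t\}$.

All the $e_j$ with $j\ge1$ lie in $\R^N\ominus\cZ=\R e_1\oplus\cY^\perp$. Using $e_1/\|e_1\|$ as the first basis vector, the compression of $H$ to this subspace has the form
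$$\tilde H=\begin{bmatrix}\mu&f^T\\ f&J+\gamma\end{bmatrix}\,,\qquad|\mu|,\ \|f\|\le2\,.$$
Projecting gives $e_t-e_1\in\spn\{\tilde He_j:1\le j<t\}$. Thus $e_t=e_1+\tilde H\varphi(\tilde H)e_1$ with $\deg\varphi\le t-2$. By the block form of $\tilde H$, we can write $\varphi(\tilde H)e_1=(\beta,\psi(J)f)$ for a scalar $\beta$ and a polynomial $\psi$ of degree less than $t$. Set $q(\la)=\beta+(\la+\gamma)\psi(\la)$. Then $q(-\gamma)=\beta$ and
$$e_t=\big(\,\|e_1\|+\mu\beta+f^T\psi(J)f\,,\ q(J)f\,\big)\,.$$
In particular $\|q(J)f\|\le\|e_t\|$. Also $\psi(J)f=(J+\gamma)^{-1}(q(J)f-\beta f)$ and $J\ge b_1$, so the first coordinate gives
$$1\le\|e_1\|\le\|e_t\|+2|\beta|+2b_1^{-1}(\|e_t\|+2|\beta|)\,.$$
By Eq. \eqref{eq spacing}, this is the second inequality in the statement.

\pausa
\emph{The spectral weights.} Fix an orthonormal eigenbasis of $J$ that depends only on $G$. The first inequality follows if w.h.p. $|y^Tf|\gtrsim N^{-7}$ for every $y$ in this basis.

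If $Jy=\la y$, then $(B-\la)y=Yc$ for some $c=(c',c'')\in\R^{2r}$ that depends only on $G$, and
\begin{equation}\label{eq weight}
|y^Tf|=\frac{|\tilde e^{\,T}Hy|}{\|\tilde e\|}=\frac{|\xi^Tc|}{\|\tilde e\|}\ge|v^Tc'|\,.
\end{equation}
Since $y\perp\cY$, we have $0=G^T(B-\la)y=G^TGc'+G^THGc''$. By Eq. \eqref{eq moments}, $\|c''\|\lesssim\|c'\|$, and so $\|(B-\la)y\|\lesssim\sqrt N\,\|c'\|$.

Let $b_j$ be closest to $\la$, and obtain $y^\circ$ from $y$ by setting its $j$-th entry $y(j)$ to zero. By Eq. \eqref{eq spacing}, $\|(B-\la)y\|\gtrsim N^{-2}\|y^\circ\|$. From $G^Ty=0$ we get $|y(j)|\,\|g_j\|\le\|G\|\,\|y^\circ\|$. With probability at least $1-1/N$, all the rows of $G$ have norm at least $N^{-2}$. In that case $\|y^\circ\|\gtrsim N^{-5/2}$, and therefore $\|c'\|\gtrsim N^{-5}$.

Finally, $v$ is Gaussian and independent of $G$. So with probability at least $1-1/N$ we have $|v^Tc'|\ge N^{-2}\|c'\|$ for all the vectors of the basis. Eq. \eqref{eq weight} completes the proof.
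\end{proof}

\subsection{Harmonic sums of the gaps}\label{app sums}

\begin{proof}[Proof of Lemma \ref{lem sums}]
Let $\sigma_l=\sum_jb_j^l/(b_j+s)$. The minimizer is $\vartheta=\sigma_1/\sigma_2$, and $\tau(s)=\sigma_0-\sigma_1^2/\sigma_2$. Let $I(s)=\int_0^1du/(h(u)+s)$, so that $I(s)\gtrsim s^{1/a-1}$. By monotonicity, $|\sigma_0-NI(s)|\le1/s$, which is $o(NI(s))$ for admissible $s$. Since $sI(s)\to0$, we also have $\sigma_1=N-s\sigma_0\sim N$ and $\sigma_2=\sum_j b_j-s\sigma_1\sim N\int h$. Evaluating $I(s)$ with $h(u)\sim c_0u^a$, we obtain
$$\frac{\tau(s)}N\sim\begin{cases}\int1/h-1/\int h&\text{if } a<1\,,\\[1mm]
c_0^{-1}\log(1/s)&\text{if } a=1\,,\\[1mm]
\displaystyle\int_0^\infty\frac{du}{c_0u^a+s}=\frac{\pi\,c_0^{-1/a}}{a\sin(\pi/a)}\,s^{1/a-1}&\text{if } a>1\,.\end{cases}$$
In each case $\tau(s)\asymp\sigma_0$, and item 1 follows.

If $a<1$, then $m/\tau(s)\sim\delta$, which gives item 2. If $a=1$, then $m/\tau(s)\le(1+o(1))\delta$ when $s\le m/N$, and $m/\tau(s)=o(s)$ otherwise. This again gives item 2. In both cases $s=\delta/\log N$ proves item 3.

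If $a>1$, then $m/\tau(s)\sim\beta s^{1-1/a}$, where $\beta=c_0^{1/a}\,a\sin(\pi/a)\,m/(\pi N)$. The function $\beta s^{1-1/a}-s$ has maximum $\frac1{a-1}\big(\frac{a-1}a\beta\big)^a=\delta$, attained at $s=(a-1)\delta$. Multiplying $\beta$ by $1+o(1)$ multiplies this maximum by $1+o(1)$. This proves items 2 and 3.
\end{proof}

\subsection{The spectrum of the compression}\label{app holes}

\begin{proof}[Proof of Proposition \ref{pro holes}]
Set
$$p=\frac{2a}{2-a}\,,\qquad\nu'=\frac\nu5\min\{p,1\}\,,\qquad\kappa_0=\frac{\nu'}{11(p+4)}\,,\qquad D=6K^{p+4}\,,\qquad\chi=\Big(\frac m{N\delta}\Big)^{1/2}.$$
Then $\chi\gtrsim1$, and $D^{10}\le N^{\nu'}\le m^{1/5}$ for large $N$.

Fix $E\in[(1+\eps)\delta,1-\eps]$ and let $w=w(E)$, so that $N^{-2}\le\delta/K\le w\le E/K$. We show that $\spec J$ meets $[E-w,E+w]$ with probability $1-O(N^{-10})$. All estimates are uniform in $E$, so the proposition then follows from a union bound over a grid of mesh $N^{-3}$.

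\pausa
\emph{Step 1: reduction to small $E$.} Suppose that $[E-w,E+w]$ contains more than $2r$ of the $b_j$. The span of the corresponding coordinate vectors then contains a unit vector $y\in\cY^\perp$. As $\|(J-E)y\|\le\|(B-E)y\|\le w$, we are done in this case.

The interval contains at least $cNwE^{1/a-1}-1$ of the $b_j$, for a constant $c>0$. So we may assume that $E^{1/p}\lesssim Km/(N\sqrt\delta)$. If $a<1$, this gives $E\lesssim(K\sqrt\delta)^p\lesssim N^{-p\nu/4}$, while $\chi\asymp1$. If $a\ge1$, it gives $(E/\delta)^{1/p}\lesssim K\log N$. Since $\chi^2\delta=m/N$, we conclude that, for large $N$,
\begin{equation}\label{eq smallE}
E\le K^{p+1}\delta\quad\text{if } a\ge1\,,\qquad\text{and}\qquad\chi^2E\le N^{-\nu'}\le D^{-10}\quad\text{in all cases}.
\end{equation}

\pausa
\emph{Step 2: a priori bounds.} Let $\phi(b)=(1,\chi b)^T$, $\phi_j=\phi(b_j)$ and $y_j=\phi_j\otimes g_j\in\R^{2r}$. The matrix $Y=[\,G\ \ \chi BG\,]$ has rows $y_j^T$ and range $\cY$. Define
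$$Q(z)=Y^T(B-z)^{-1}Y=\sum_k\frac{y_ky_k^T}{b_k-z}\,,$$
and let $Q_j(z)$ be the same sum without the index $j$. We claim that, with probability $1-O(N^{-10})$,
\begin{equation}\label{eq Qneg}
Q(-E)\ge Q_j(-E)\ge\frac m{K^{p+2}\delta}\,I\qquad\text{for all } j\,.
\end{equation}

Let $c=(c',c'')$. Eq. \eqref{eq gram} gives $c^TQ_j(-E)c\gtrsim N\|c'\|^2+N\chi^2\|c''\|^2$, where $N\chi^2=m/\delta$. This is enough if $a\le1$, because then $N\gtrsim m/(\delta\log N)$.

If $a>1$, consider only the indices $k\le5m$ with $k\ne j$. For them $b_k\lesssim\delta\le E$. By (G3), with probability $1-O(Ne^{-m/8})$, for every $j$ these rows of $G$ form a matrix with singular values in $[\sqrt m/2,4\sqrt m]$. The triangle inequality then gives
$$\frac mE\|c'\|^2\lesssim c^TQ_j(-E)c+\frac{m\chi^2\delta^2}E\|c''\|^2\lesssim c^TQ_j(-E)c\,.$$
Together with Eq. \eqref{eq smallE}, this proves Eq. \eqref{eq Qneg}.

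For $z=E+i\eta$ with $0<\eta\le E$, and for $b\ge0$,
$$\im\frac{z+E}{b-z}=\frac{\eta\,(b+E)}{|b-z|^2}\ge\frac\eta{2(b+E)}\,.$$
Hence $\im((z+E)Q(z))\ge\frac\eta2Q(-E)$, and so $\|Q(z)^{-1}\|\le(6E/\eta)\|Q(-E)^{-1}\|$. The same holds for $Q_j$. Since $E\delta=K^2w^2$, Eq. \eqref{eq Qneg} yields
\begin{equation}\label{eq apriori}
\|Q(E+i\eta)^{-1}\|\,,\ \|Q_j(E+i\eta)^{-1}\|\ \le\ \frac{Dw^2}{m\,\eta}\,.
\end{equation}

\pausa
\emph{Step 3: identities and concentration.} Let $M(z)=(J-z)^{-1}P_{\cY^\perp}$, regarded as an $N\times N$ matrix. For $z$ as in Step 2,
\begin{align}
M(z)&=(B-z)^{-1}-(B-z)^{-1}YQ(z)^{-1}Y^T(B-z)^{-1}\,,\label{eq M}\\
Q(z)^{-1}&=Y^\dagger\big(B-z-BM(z)B\big)(Y^\dagger)^T\,.\label{eq Qinv}
\end{align}
Indeed, multiplying the right-hand side of Eq. \eqref{eq M} on the left by $Y^T$ gives $0$, and multiplying it by $P_{\cY^\perp}(B-z)$ gives $P_{\cY^\perp}$. To get Eq. \eqref{eq Qinv}, multiply Eq. \eqref{eq M} by $Y^\dagger(B-z)$ on the left and by the transpose of this matrix on the right.

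From now on $z=E+iw/D^2$, and we omit this argument. By Eq. \eqref{eq apriori}, $\|Q^{-1}\|$ and $\|Q_j^{-1}\|$ are at most $D^3w/m$. For a matrix $Z$ with four $r\times r$ blocks $Z_{kl}$, let $\Tr Z$ be the $2\times2$ matrix of their traces. Let $\Omega_j$ be the $2\times 2$ matrix with entries $g_j^T(Q_j^{-1})_{kl}\,g_j$.

The Sherman--Morrison formula and Eq. \eqref{eq M} give
\begin{equation}\label{eq Mjj}
\frac1{M_{jj}}=b_j-z+\phi_j^T\Omega_j\phi_j\qquad\text{and}\qquad\frac{Q^{-1}y_j}{b_j-z}=M_{jj}\,Q_j^{-1}y_j\,.
\end{equation}
Applying $\Tr$ to $Q^{-1}Q=I$, we obtain
\begin{equation}\label{eq trace}
\sum_jM_{jj}\,\Omega_j\phi_j\phi_j^T=r\,I_2\,.
\end{equation}
The matrix $Q_j$ is independent of $g_j$, and $Q^{-1}-Q_j^{-1}$ has rank at most one. So by (G4), with probability $1-O(N^{-10})$,
\begin{equation}\label{eq conc}
\|\Omega_j-\Tr Q^{-1}\|\lesssim\sqrt r\,\log N\ \frac{D^3w}m\lesssim\frac wD\qquad\text{for all } j\,.
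\end{equation}

The rest of the proof is deterministic. We assume the above events, suppose that $\spec J$ misses $[E-w,E+w]$, and reach a contradiction for large $N$.

\pausa
\emph{Step 4: a hole makes the diagonal of $M$ nearly positive.} Our supposition gives $\|M\|\le1/w$. For $|u|\ge w$ we have $\frac\eta{u^2+\eta^2}\le\frac{2\eta}w\,\frac w{u^2+w^2}$. Hence Eq. \eqref{eq Qinv} and the spectral theorem for $J$ show that
$$0\le-\im Q^{-1}\le\frac2{D^2}\,\big(-\im Q(E+iw)^{-1}\big)\,.$$
By Eq. \eqref{eq apriori}, $\|\im Q^{-1}\|\le2w/(Dm)$. Let $\Omega=\re\Tr Q^{-1}$, which is real and symmetric. Using Eq. \eqref{eq conc}, we get
\begin{equation}\label{eq Omega}
\|\Omega\|\lesssim D^3w\qquad\text{and}\qquad\|\Omega_j-\Omega\|\lesssim w/D\,.
\end{equation}
Consider the real polynomial $F(b)=b-E+\phi(b)^T\Omega\,\phi(b)$. By Eqs. \eqref{eq smallE}, \eqref{eq Mjj} and \eqref{eq Omega},
\begin{equation}\label{eq F}
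F'=1+o(1)\ \text{ on }[0,1]\qquad\text{and}\qquad\frac1{M_{jj}}=F(b_j)+O\Big(\frac wD\,(1+\chi^2b_j^2)\Big)\,.
\end{equation}

We claim that $s:=F(0)\ge w/4$. Otherwise, since $F(0)\ge-E-\|\Omega\|$, we have $F(b_*)=w/4$ for some $0<b_*\lesssim D^3E=o(1)$. Let $j$ be the first index with $b_j\ge b_*$. If $a\le1$, then $b_j-b_*\lesssim N^{-a}$. If $a>1$, then $b_*\lesssim D^4\delta$, and so $b_j-b_*\lesssim(D^4\delta)^{1-1/a}/N\lesssim D^4\delta/m$. Both bounds are $o(\delta/K)$, hence $o(w)$. Moreover $\chi^2b_j^2\lesssim D^6\chi^2E^2=o(1)$. Now Eq. \eqref{eq F} gives $|1/M_{jj}|\le w/2$, which contradicts $\|M\|\le1/w$. This proves the claim.

Thus $\delta/(4K)\le s\le\|\Omega\|\lesssim D^{-7}$. By Eq. \eqref{eq scales}, $s$ lies between two deterministic admissible sequences, and Lemma \ref{lem sums} holds uniformly on such a range. Since $w\le4s$ and $w\chi^2\le1$, the error term in Eq. \eqref{eq F} is $o(b_j+s)$. Therefore
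\begin{equation}\label{eq Mpos}
M_{jj}=\frac{1+o(1)}{b_j+s}\qquad\text{uniformly in } j\,.
\end{equation}

\pausa
\emph{Step 5: the trace identity.} We have $\Omega_{11}=E+s$. Write the first column of $\Omega$ as $(E+s)\,u$ with $u=(1,-\vartheta/\chi)^T$, so that $\phi_j^Tu=1-\vartheta b_j$. Multiply Eq. \eqref{eq trace} by $(1,0)$ on the left and by $u$ on the right. By Eq. \eqref{eq Omega},
$$r=\sum_jM_{jj}\,\big((E+s)(1-\vartheta b_j)+O(w\|\phi_j\|)\big)\,(1-\vartheta b_j)\,.$$
Let $S=\sum_j(1-\vartheta b_j)^2/(b_j+s)$, so that $S\ge\tau(s)$. By item 1 of Lemma \ref{lem sums},
$$\sum_j\frac{\|\phi_j\|^2}{b_j+s}\le\sum_j\frac1{b_j+s}+N\chi^2\lesssim S+\frac m\delta\,.$$
Eq. \eqref{eq Mpos} and the Cauchy--Schwarz inequality now give
$$(1-o(1))(E+s)S\le r+O\big(wS+w\sqrt{Sm/\delta}\,\big)\,.$$
Here $wS\le ES/K$ and $w\sqrt{Sm/\delta}=\sqrt{ESm}/K\le(ES+m)/K$. Since $r\le m$, it follows that $(E+s)\tau(s)\le(1+o(1))m$. By item 2 of Lemma \ref{lem sums}, $E\le(1+o(1))\delta$. This contradicts $E\ge(1+\eps)\delta$.
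\end{proof}

\subsection{Polynomials bounded on a discrete set}\label{app sample}

\begin{proof}[Proof of Lemma \ref{lem sample}]
The set $\Sigma$ may be sparse near $1$, so we first move the maximum away from that endpoint, as in the theory of incomplete polynomials \cite{Lor}. Assume that $q\ne0$. Let $\zeta=(1-y)/(1-\alpha)$, $P(y)=\zeta^kq(y)$ and $P_*=\max_{[\alpha,1]}|P|$.

As a polynomial in $\zeta$, $P$ has degree at most $t+k$, is bounded by $P_*$ on $[0,1]$, and vanishes to order $k$ at $0$. Let $\rho=(k/(t+k))^2\ge\eps^2/4$. By Eq. \eqref{eq BW}, $|P|\le e^{2k}P_*$ on the circle $|\zeta|=\rho$. The maximum principle for $P/\zeta^k$ gives $|P|\le(e^2/9)^kP_*<P_*$ for $|\zeta|\le\rho/9$. Hence $P_*=|P(y)|$ for some $y\in[\alpha,1-\eps^2/72]$. Take $\la\in\Sigma$ as in Eq. \eqref{eq dense} for this $y$.

The substitution $u=\alpha+(1-\alpha)\sin^2(\omega/2)$ turns $P(u)$ into a trigonometric polynomial in $\omega$ of degree at most $t+k$. The integral in Eq. \eqref{eq dense} is the increment of $\omega$ between $y$ and $\la$. Bernstein's inequality $|dP/d\omega|\le(t+k)P_*$ then shows that $P_*/2\le|P(\la)|\le|q(\la)|$. Finally, the point $-\gamma$ corresponds to $\zeta=1+\frac{\gamma+\alpha}{1-\alpha}$, so Eq. \eqref{eq BW} gives
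\[
|q(-\gamma)|\le|P(-\gamma)|\le P_*\exp\Big((t+k)\,\varrho\Big(\frac{\gamma+\alpha}{1-\alpha}\Big)\Big)\,.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AMS} F. Arrieta Zuccalli, P. Massey, D. Stojanoff, Block subspace expansions for eigenvalues and eigenvectors approximation, arXiv:2411.14578.
\bibitem{DR} M. Derezi\'nski, E. Rebrova, Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition, arXiv:2208.09585.
\bibitem{GGLN} A. Gaul, M. H. Gutknecht, J. Liesen, R. Nabben, A framework for deflated and augmented Krylov subspace methods, SIAM J. Matrix Anal. Appl. 34 (2013); arXiv:1206.1506.
\bibitem{Gor} Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\R^n$, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1317, Springer, 1988.
\bibitem{Gu} M. Gu, Subspace iteration randomization and singular value problems, SIAM J. Sci. Comput. 37 (2015).
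\bibitem{Jia} Z. Jia, Theoretical and computable optimal subspace expansions for matrix eigenvalue problems, SIAM J. Matrix Anal. Appl. 43 (2022); arXiv:2004.04928.
\bibitem{Lor} G. G. Lorentz, Approximation by incomplete polynomials (problems and results), in Pad\'e and Rational Approximation, Academic Press, 1977.
\bibitem{MP} V. A. Marchenko, L. A. Pastur, Distribution of eigenvalues for some sets of random matrices, Math. USSR-Sb. 1 (1967).
\bibitem{Nic} R. A. Nicolaides, Deflation of conjugate gradients with applications to boundary value problems, SIAM J. Numer. Anal. 24 (1987).
\bibitem{SC} J. W. Silverstein, S.-I. Choi, Analysis of the limiting spectral distribution of large dimensional random matrices, J. Multivariate Anal. 54 (1995).
\bibitem{Tro} J. A. Tropp, Convex recovery of a structured signal from independent random linear measurements, in Sampling Theory, a Renaissance, Birkh\"auser, 2015; arXiv:1405.1102.
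\bibitem{Ver} R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
\bibitem{Ye} Q. Ye, Optimal expansion of subspaces for eigenvector approximations, Linear Algebra Appl. 428 (2008), 911--918.
\bibitem{ZK} P. Zhu, A. V. Knyazev, Angles between subspaces and their tangents, J. Numer. Math. 21 (2013).
\end{thebibliography}

\end{document}
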